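\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\MPH}{\mathrm{MPH}^*}
\newcommand{\MPHa}{\mathrm{MPH}^*_\alpha}
\newcommand{\bA}{\mat{A}}
\newcommand{\bY}{\vect{Y}}
\newcommand{\bth}{\vect{\theta}}
\newcommand{\bka}{\vect{\kappa}}
\newcommand{\bnu}{\vect{\nu}}
\newcommand{\be}{\vect{e}}
\newcommand{\br}{\vect{r}}
\newcommand{\bs}{\vect{s}}
\newcommand{\bu}{\vect{u}}
\newcommand{\bv}{\vect{v}}
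\newcommand{\bx}{\vect{x}}
\newcommand{\bz}{\vect{z}}

\title[A Cram\'er--Wold dichotomy]{A Cram\'er--Wold dichotomy for multivariate fractional phase--type distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the class $\MPHa$ of multivariate fractional phase--type distributions, $0<\alpha\le1$, is characterized by its projections, that is, by images under non--negative linear maps. If $\alpha$ is irrational, a non--negative random vector belongs to the class as soon as all its bivariate projections do. If $\alpha$ is rational, which includes Kulkarni's case $\alpha=1$, then in every dimension $n\ge2$ there is a vector outside the class all of whose $(n-1)$--dimensional projections are inside. For rational $\alpha<1$ it can be chosen outside the weak closure of the class. We also bound the number of phases at which the characterization breaks down. For $\alpha=1/b$ and $k$--dimensional projections, with integers $b,k\ge2$, this number lies between $kb/2$ and $30kb$.
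\end{abstract}
\maketitle

\section{Introduction}
Dependent risks are often handled through aggregates, such as the losses of a few portfolios built from the same positions. It is then convenient to work with a class of distributions that is closed under non--negative linear maps, which we call projections. For any such class one may also ask the reverse question: if all low--dimensional aggregates follow a model from the class, is there a joint model from the class behind them? By the Cram\'er--Wold device the aggregates determine the joint law, but the device says nothing about its form.

For phase--type distributions this question goes back to the choice of a multivariate definition. In the class $\MPH$ of Kulkarni \cite{Kul}, the components are rewards accumulated by one terminating Markov jump process. In the class MVPH of Bladt and Nielsen \cite{BN}, one only requires all one--dimensional projections to be phase--type. Whether the two classes agree was left open in \cite{BN}. Peralta \cite{Per} recently separated them in dimension $n\ge3$ by a Wishart example, and showed that their matrix--exponential counterparts coincide. Albrecher, Bladt and Bladt \cite{ABB} replaced the exponential holding times in Kulkarni's construction by Mittag--Leffler times of index $\alpha\in(0,1]$. Their class $\MPHa$ reduces to $\MPH$ for $\alpha=1$, while for $\alpha<1$ it has heavy tails and admits tail dependence. They proved that its one--dimensional projections are again fractional phase--type, up to an atom at zero \cite[Section 3.4]{ABB}.

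Two neighbouring theories indicate what a converse could look like. A vector whose linear combinations are all stable need not be stable (Marcus \cite{Mar}), but it is stable if in addition all its bivariate linear images are infinitely divisible (Gin\'e and Hahn \cite{GH}). For regular variation the arithmetic of the index matters: the converse holds for non--integer indices \cite{BDM} and can fail for integer ones \cite{HL}.\\

In this paper we show that both effects occur for $\MPHa$, and that the dividing line runs between rational and irrational indices. Table \ref{tab} gives the complete answer. For irrational $\alpha$, bivariate projections characterize the class, and almost every one of them needs exactly as many phases as the vector itself. For rational $\alpha$, not even the projections of dimension $n-1$ suffice. At $\alpha=1$ this strengthens the separation in \cite{Per} from scalar projections to all projections of lower dimension. For $\alpha<1$, the counterexamples behind the table can be taken outside the weak closure of $\MPHa$.

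\begin{table}[h]
\begin{tabular}{l|cc}
 & $k=1<n$ & $2\le k<n$\\ \hline
$\alpha$ irrational & no & yes\\
$\alpha$ rational & no & no
\end{tabular}
\medskip
\caption{Must an $n$--dimensional vector be in $\MPHa$ if all its $k$--dimensional projections are?}\label{tab}
\end{table}

The transition between the two rows is measured by the number of phases. Let $p_k(\alpha)$ be the least $p$ such that some vector outside $\MPHa$ has all its $k$--dimensional projections in $\MPHa$ with at most $p$ phases. For $\alpha=a/b<1$ in lowest terms and $k\ge2$ we prove
\[
\max\Big\{\frac{kb}{2},\ \frac b6\log_2a\Big\}\le p_k(a/b)\le 30\,b\binom{a+k-1}{a}.
\]
So $p_k(1/b)$ has exact order $kb$, and for fixed $a$ and $k$ the growth in the denominator is linear. The bounds do not match in the numerator.

The mechanism is as follows. The Laplace transform of an $\MPHa$ law is a rational function of finitely many powers $\inner{\bv_j}{\bth}^\alpha$, and projecting restricts it to a subspace. For irrational $\alpha$ these powers satisfy no polynomial relation on a generic plane, which forces the representations of different projections to fit together. For rational $\alpha$ there are relations, and they can be used to repair a defect of positivity separately on each subspace.

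Section \ref{sec:back} fixes notation and recalls the facts we need. Section \ref{sec:conv} proves the converse for irrational indices, and for rational indices $\alpha<1$ with few phases. Section \ref{sec:ex} constructs the counterexamples. It also shows that the weak closure of $\MPHa$ is not characterized by lower--dimensional projections for any $\alpha<1$. Section \ref{sec:concl} closes with an open question.

\section{Background}\label{sec:back}
All random vectors take values in $\R_+^n=[0,\infty)^n$. We write $\be$ for the vector of ones, $\be_j$ for the unit vectors and $|\bx|=\sum_j|x_j|$. Scalar powers and exponentials of vectors are taken entry--wise, whereas $\bz^{\bka}=\prod_jz_j^{\kappa_j}$ for a vector exponent $\bka$. The Laplace transform of an integrable function $f$ on $\R_+^n$ is $\hat f$. A \emph{form} is a homogeneous real polynomial.

\subsection{Multivariate fractional phase--type distributions ($\MPHa$)}
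Let $\vect\pi$ be a probability row vector on $p$ phases, $\mat T$ a non--singular sub--intensity matrix and $\vect t=-\mat T\be$. Let $V_i$ be the total time that the Markov jump process with parameters $(\vect\pi,\mat T)$ spends in phase $i$. Phases that are never visited are discarded, so $0<\E V_i<\infty$. Let $\mat R$ be a reward matrix with rows $\br_1,\dots,\br_p\in\R_+^n$. Following \cite{ABB}, we write $\bY\sim\MPHa(\vect\pi,\mat T,\mat R)$ if $L(\bth)=\E e^{-\inner{\bY}{\bth}}$ is given by
\begin{equation}\label{LT}
L(\bth)=\vect\pi\big(\mat\Delta(\mat R\bth)^\alpha-\mat T\big)^{-1}\vect t
=\E\exp\Big(-\sum_{i=1}^pV_i\inner{\br_i}{\bth}^\alpha\Big).
\end{equation}
Here $\mat\Delta(\bx)$ is the diagonal matrix with diagonal $\bx$, and the second equality is Kulkarni's formula for $(V_1,\dots,V_p)$. Zero rows of $\mat R$ are allowed, so atoms at zero are covered. The \emph{order} of the law is the least possible $p$. We denote by $\overline{\MPHa}$ the weak closure of the class, with $\alpha$ and the dimension fixed. Monotone convergence in \eqref{LT} gives
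\begin{equation}\label{first}
\lim_{u\downarrow0}\frac{1-L(u\bth)}{u^\alpha}=\sum_{i=1}^p\E V_i\,\inner{\br_i}{\bth}^\alpha .
\end{equation}

\begin{definition}
A $k$--dimensional projection of $\bY$ is a vector $\bA^\top\bY$ with $\bA\in\R_+^{n\times k}$.
\end{definition}

Its Laplace transform is $\bs\mapsto L(\bA\bs)$. Hence $\bY\sim\MPHa(\vect\pi,\mat T,\mat R)$ implies $\bA^\top\bY\sim\MPHa(\vect\pi,\mat T,\mat R\bA)$, and projecting does not increase the order.

\subsection{Axial transforms}
We call a function $\phi$ on $\R_+^m$ an \emph{axial transform} with $p$ phases if
\[
\phi(\bz)=\vect\pi\big(\mat\Delta(\mat R\bz)-\mat T\big)^{-1}\vect t,
\]
where each of the $p$ rows of $\mat R$ has at most one non--zero entry. Thus $\phi$ is the transform of an $\MPH$ law in which no phase rewards two components. Its \emph{type} is $(p_1,\dots,p_m)$, where $p_j$ counts the non--zero entries of column $j$. By Cramer's rule,
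\begin{equation}\label{PQ}
\phi=P/Q,\qquad \deg_{z_j}P\le p_j,\quad\deg_{z_j}Q\le p_j,
\end{equation}
where $P,Q$ are polynomials and $Q$ has no zeros in $\R_+^m$. For any $\bv_1,\dots,\bv_m\in\R_+^n$,
\begin{equation}\label{subst}
\bth\mapsto\phi\big(\inner{\bv_1}{\bth}^\alpha,\dots,\inner{\bv_m}{\bth}^\alpha\big)
\end{equation}
is the transform of an $\MPHa$ law with $p$ phases: replace each reward row $c\be_j$ by $c^{1/\alpha}\bv_j$. Conversely, \eqref{LT} has the form \eqref{subst} whenever each non--zero $\br_i$ is a positive multiple of some $\bv_j$.

\subsection{Positive stable distributions}\label{sec:stable}
Let $\alpha<1$. For a finite measure $\Lambda$ on the simplex $\Sigma=\{\bv\in\R_+^n:|\bv|=1\}$ put
\[
\psi_\Lambda(\bth)=\int_\Sigma\inner{\bv}{\bth}^\alpha\Lambda(\mathrm d\bv).
\]
We use the spectral representation of stable laws in the following form (see \cite[Chapter 2]{ST}). The function $\psi_\Lambda$ determines $\Lambda$. If $\psi$ is homogeneous of degree $\alpha$ and $e^{-\psi}$ is the Laplace transform of a law on $\R_+^n$, then $\psi=\psi_\Lambda$ for some $\Lambda$. In particular, the right--hand side of \eqref{first} determines the set of directions $\br_i/|\br_i|$ of the non--zero reward rows, since these are the atoms of its spectral measure.

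Let $S_\alpha$ have Laplace transform $\exp(-u^\alpha)$, and let $\sigma_x$ be the density of $x^{1/\alpha}S_\alpha$. Kanter \cite{Kan} showed that $\Prob(S_\alpha\le y)=\E\exp(-Ky^{-\gamma})$ for a positive random variable $K$, where $\gamma=\alpha/(1-\alpha)$. Therefore
\[
\sigma_x(y)=\gamma\,x^{1/(1-\alpha)}y^{-\gamma-1}\,\E\big[K\exp(-Kx^{1/(1-\alpha)}y^{-\gamma})\big],
\]
and consequently
\begin{equation}\label{kanter}
\sigma_x(y)\le2^{1/(1-\alpha)}\sigma_{x/2}(y),\qquad x,y>0 .
\end{equation}
For integrable $f$, the function $\hat f(\bth^\alpha)$ is the Laplace transform of
\begin{equation}\label{mix}
\vect y\mapsto\int_{\R_+^n}f(\bx)\prod_{j=1}^n\sigma_{x_j}(y_j)\dd\bx .
\end{equation}
If $f$ is the density of a random vector $\vect W$, this is the density of $(W_j^{1/\alpha}S_\alpha^j)_{j\le n}$ with independent stable factors, as in the product representations of \cite{ABB,ABB2}.

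\section{A converse to the projection property}\label{sec:conv}
Throughout this section $0<\alpha<1$ and $2\le k<n$. We consider a vector $\bY$ with Laplace transform $L$, and assume that all its $k$--dimensional projections are in $\MPHa$. The same then holds for its projections of lower dimension.

\subsection{The reward directions}
By \eqref{first}, applied to one--dimensional projections, the limit
\[
\psi(\bth)=\lim_{u\downarrow0}u^{-\alpha}\big(1-L(u\bth)\big)
\]
exists and is finite for every $\bth\in\R_+^n$. It is homogeneous of degree $\alpha$, and $L(N^{-1/\alpha}\bth)^N\to e^{-\psi(\bth)}$ as $N\to\infty$. Since $\psi(u\be)\to0$ as $u\downarrow0$, the continuity theorem shows that $e^{-\psi}$ is the transform of a law on $\R_+^n$. Hence $\psi=\psi_\Lambda$ for some $\Lambda$.

Let $\bA$ be a non--negative matrix with at most $k$ columns, one of them strictly positive. The spectral measure of $\bs\mapsto\psi(\bA\bs)$ is the image of $|\bA^\top\bv|^\alpha\Lambda(\mathrm d\bv)$ under the map $\bv\mapsto\bA^\top\bv/|\bA^\top\bv|$. By \eqref{first} this image has finite support, and its atoms are the reward directions of any representation of $\bA^\top\bY$.

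For $\bA=(\be,\be_j)$ we have $\bA^\top\bv=(1,v_j)$, so $v_j$ takes only finitely many values outside a $\Lambda$--null set. As this holds for each $j$, the support of $\Lambda$ is finite. We have obtained the following.

\begin{lemma}\label{lem:dir}
There are distinct points $\bv_1,\dots,\bv_m\in\Sigma$ with the following property. Put
\[
\bz(\bth)=\big(\inner{\bv_1}{\bth}^\alpha,\dots,\inner{\bv_m}{\bth}^\alpha\big).
\]
If $\bA\in(0,\infty)^{n\times k}$ and $\bA^\top\bY$ has order $p$, then $L(\bA\bs)=\phi_{\bA}(\bz(\bA\bs))$ for all $\bs\in\R_+^k$, where $\phi_{\bA}$ is an axial transform with $p$ phases.
\end{lemma}

The case $m=0$ means that $\bY=\vect0$, and we exclude it from now on. What remains is to remove the dependence of $\phi_{\bA}$ on $\bA$.

\subsection{Relations between fractional powers}
Fix an integer $p\ge1$. We write rational indices as $\alpha=a/b$ in lowest terms, and consider three hypotheses:
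\begin{enumerate}
\item[(H1)] $\alpha$ is irrational;
\item[(H2)] $\alpha=a/b$ and $p<kb/2$;
\item[(H3)] $\alpha=a/b$ and $p\le(b/6)\log_2a$.
\end{enumerate}
Fix also a type $(p_1,\dots,p_m)$ with $\sum_jp_j\le p$. For $d=1,2$, let $\mathcal V_d$ be the finite--dimensional space of functions $G(\bz(\bth))$ on $(0,\infty)^n$, where $G$ is a real polynomial with $\deg_{z_j}G\le dp_j$ for all $j$.

Call $\bA\in(0,\infty)^{n\times k}$ \emph{generic} if $\bA^\top$ maps every linearly independent family of at most $k$ of the $\bv_j$ to a linearly independent family. The generic matrices form an open subset of $(0,\infty)^{n\times k}$ of full Lebesgue measure.

\begin{lemma}\label{lem:rel}
Assume one of {\rm(H1)--(H3)} and let $\bA$ be generic. If $H_1,\dots,H_k\in\mathcal V_2$ satisfy
\begin{equation}\label{par}
s_lH_i(\bA\bs)=s_iH_l(\bA\bs)\qquad\text{for all }i,l\le k\text{ and }\bs\in(0,\infty)^k,
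\end{equation}
then $H_1=\dots=H_k=0$ on $(0,\infty)^n$.
\end{lemma}

\begin{proof}
The linear forms $\ell_j(\bs)=\inner{\bv_j}{\bA\bs}$ are positive on $(0,\infty)^k$ and pairwise non--proportional. Write $\vect\ell=(\ell_1,\dots,\ell_m)$ and $H_i(\bth)=\sum_{\bka}g_{i,\bka}\bz(\bth)^{\bka}$, where $\kappa_j\le2p_j$. Then \eqref{par} reads
\begin{equation}\label{par2}
\sum_{\bka}(g_{i,\bka}s_l-g_{l,\bka}s_i)\,\vect\ell(\bs)^{\alpha\bka}=0 .
\end{equation}
For every $\bs^0\in(0,\infty)^k$ we can choose $\vect\xi\in(0,\infty)^k$ such that the functions $t\mapsto\ell_j(\bs^0+t\vect\xi)$ have distinct zeros $t_1,\dots,t_m$. Restrict \eqref{par2} to this line, and continue it analytically in $t$ along a loop with winding numbers $\vect N\in\mathbb Z^m$ about these zeros. The term with index $\bka$ is multiplied by $\exp(2\pi\mathrm i\,\alpha\inner{\bka}{\vect N})$. Distinct characters of $\mathbb Z^m$ are linearly independent. Hence \eqref{par2} remains true when the sum is restricted to any one class of $\alpha\bka$ modulo $\mathbb Z^m$.

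Under (H1) each class contains only one $\bka$. Taking $l\ne i$ gives $g_{i,\bka}=0$, as required.

Now let $\alpha=a/b$. The classes are given by $\bka=\vect\rho+b\bnu$ with $\vect\rho\in\{0,\dots,b-1\}^m$. Fix $\vect\rho$ and put $G_i(\vect w)=\sum_{\bnu}g_{i,\vect\rho+b\bnu}\vect w^{\bnu}$. Division by $\vect\ell(\bs)^{\alpha\vect\rho}$ leaves the polynomial identities
\begin{equation}\label{par3}
s_lG_i(\vect\ell(\bs)^a)=s_iG_l(\vect\ell(\bs)^a),\qquad\bs\in\R^k .
\end{equation}
It suffices to prove that
\begin{equation}\label{goal}
G_i\big(\inner{\bv_1}{\bth}^a,\dots,\inner{\bv_m}{\bth}^a\big)=0\qquad\text{for all }i\text{ and }\bth .
\end{equation}
The degree of $G_i$ in $w_j$ is at most $d_j=\lfloor2p_j/b\rfloor$. Set $J=\{j:d_j\ge1\}$ and $q=\sum_jd_j$, so that $|J|\le q\le2p/b$.

Under (H2) we have $|J|<k$. Thus some $\vect\eta\ne\vect0$ satisfies $\ell_j(\vect\eta)=0$ for all $j\in J$. The vector $(G_i(\vect\ell(\bs)^a))_{i\le k}$ is unchanged when $\bs$ is replaced by $\bs+\vect\eta$. By \eqref{par3} it is parallel to both $\bs$ and $\bs+\vect\eta$. It therefore vanishes for $\bs\notin\R\vect\eta$, and by continuity for all $\bs$. Since $\bA$ is generic, the linear maps $\bs\mapsto(\inner{\bv_j}{\bA\bs})_{j\in J}$ and $\bth\mapsto(\inner{\bv_j}{\bth})_{j\in J}$ have the same rank, and hence the same range. This gives \eqref{goal}.

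Under (H3) we have $8^q\le a$. We show that all $G_i$ are zero, by the Wronskian argument familiar from Waring's problem for polynomials (cf.\ \cite{NS}). Suppose that $g_{i,\bka}\ne0$ for some $\bka$ in the class. Take $l\ne i$, and restrict \eqref{par3} to a line as above through a point at which $g_{i,\bka}s_l\ne g_{l,\bka}s_i$. We obtain a non--empty family of non--zero polynomials
\[
c_{\bnu}(t)\prod_{j\in J}(t-t_j)^{a\nu_j},\qquad\deg c_{\bnu}\le1,
\]
which have distinct $\bnu$ and sum to zero. Pass to a minimal linearly dependent subfamily, rescale its members, and cancel common powers of the $(t-t_j)^a$. This yields polynomials $f_1,\dots,f_r$ of the same shape with $f_1+\dots+f_r=0$, any $r-1$ of which are linearly independent. Their exponent vectors $\bnu^{1},\dots,\bnu^{r}$ are distinct, and $\min_h\nu^{h}_j=0$ for every $j$. Moreover $2\le r\le\prod_j(d_j+1)\le2^q$, so $q\geq1$.

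Up to sign, the Wronskian of any $r-1$ of the $f_h$ is one and the same non--zero polynomial $\mathcal W$. Put $M=\sum_h|\bnu^{h}|$. Leaving out an $f_h$ with $\nu_j^{h}=0$ shows that $\mathcal W$ vanishes at $t_j$ to order at least $a\sum_h\nu_j^{h}-\binom{r-1}2$. Leaving out an $f_h$ with $\bnu^{h}\neq\vect0$ bounds its degree from above. Summing the first estimate over $j\in J$, we get
\[
aM-q\binom{r-1}{2}\le\deg\mathcal W\le a(M-1)+r-1 .
\]
Thus $a\le q4^q/2+2^q<8^q$, a contradiction.
\end{proof}

\subsection{From the projections to the vector}
The functions $\phi_{\bA}$ of Lemma \ref{lem:dir} come with no regularity in $\bA$. We replace them by a solution of a linear system, which can be chosen analytic in $\bA$ and then differentiated.

\begin{theorem}\label{thm:conv}
Let $0<\alpha<1$ and $2\le k<n$, and let all $k$--dimensional projections of $\bY$ be in $\MPHa$. Suppose that one of {\rm(H1)--(H3)} holds, and that the matrices $\bA\in\R_+^{n\times k}$ for which $\bA^\top\bY$ has order at most $p$ do not form a Lebesgue null set. Then $\bY$ is in $\MPHa$ and has order at most $p$.
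\end{theorem}

\begin{proof}
There are finitely many types with sum at most $p$. By Lemma \ref{lem:dir} there is therefore a non--null set $\mathcal A$ of generic matrices on which $\phi_{\bA}$ can be chosen of one fixed type. Define $\mathcal V_1$ and $\mathcal V_2$ with this type. For $\bA\in(0,\infty)^{n\times k}$ consider the linear equations
\begin{equation}\label{system}
g(\bA\bs)L(\bA\bs)-f(\bA\bs)=0,\qquad\bs\in(0,\infty)^k,
\end{equation}
in the unknown $(f,g)\in\mathcal V_1\times\mathcal V_1$. In a fixed basis their coefficients are real--analytic in $\bA$, because $L$ and the elements of $\mathcal V_1$ are real--analytic on $(0,\infty)^n$.

Let $r$ be the maximal rank of \eqref{system} over all $\bA$. Select $r$ equations and an $r\times r$ minor of them that is not identically zero. The zero set of this minor is null, so the minor is non--zero at some $\bA_0\in\mathcal A$. Let $\mathcal B$ be an open ball of generic matrices around $\bA_0$ on which it stays non--zero. On $\mathcal B$ the selected equations imply all the others, by the maximality of $r$.

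Write $\phi_{\bA_0}=P/Q$ as in \eqref{PQ}. The pair $(P\circ\bz,Q\circ\bz)$ solves \eqref{system} at $\bA_0$. Keep its coordinates outside the minor fixed, and solve for the other $r$ by Cramer's rule. This extends the pair to a solution $(f_{\bA},g_{\bA})$ of \eqref{system} that is analytic in $\bA\in\mathcal B$. As $g_{\bA_0}$ has no zeros, we may shrink $\mathcal B$ so that
\begin{equation}\label{nonzero}
g_{\bA}(\bA'\be)\ne0\qquad\text{for all }\bA,\bA'\in\mathcal B.
\end{equation}

Put $E_{\bA}=g_{\bA}L-f_{\bA}$, and let $\partial_{ji}f_{\bA},\partial_{ji}g_{\bA}\in\mathcal V_1$ be the derivatives with respect to the entry $A_{ji}$. Differentiating the identity $E_{\bA}(\bA\bs)=0$ with respect to this entry gives
\[
\big(L\,\partial_{ji}g_{\bA}-\partial_{ji}f_{\bA}\big)(\bA\bs)+s_i\frac{\partial E_{\bA}}{\partial\theta_j}(\bA\bs)=0 .
\]
Multiply by $g_{\bA}(\bA\bs)$ and use \eqref{system}. The function $H_{ji}=g_{\bA}\,\partial_{ji}f_{\bA}-f_{\bA}\,\partial_{ji}g_{\bA}$, which lies in $\mathcal V_2$, then satisfies
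\[
H_{ji}(\bA\bs)=s_i\,g_{\bA}(\bA\bs)\frac{\partial E_{\bA}}{\partial\theta_j}(\bA\bs).
\]
The factor multiplying $s_i$ does not depend on $i$. For each $j$, Lemma \ref{lem:rel} therefore shows that $H_{j1},\dots,H_{jk}$ vanish on all of $(0,\infty)^n$.

Fix $\bA'\in\mathcal B$ and put $\bth=\bA'\be$. By \eqref{nonzero} the map $\bA\mapsto f_{\bA}(\bth)/g_{\bA}(\bth)$ is defined on $\mathcal B$, and we have just seen that its gradient is zero. Consequently
\[
L(\bth)=\frac{f_{\bA'}(\bth)}{g_{\bA'}(\bth)}=\frac{f_{\bA_0}(\bth)}{g_{\bA_0}(\bth)}=\phi_{\bA_0}(\bz(\bth)).
\]
The points $\bA'\be$ fill an open set, so $L=\phi_{\bA_0}\circ\bz$ everywhere by analyticity. This is of the form \eqref{subst}, with at most $p$ phases.
\end{proof}

\begin{corollary}\label{cor:irr}
Let $\alpha\in(0,1)$ be irrational and $n\ge3$. A random vector in $\R_+^n$ is in $\MPHa$ if and only if all its bivariate projections are. In that case almost every bivariate projection has the same order as the vector.
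\end{corollary}

\begin{proof}
Suppose that all bivariate projections are in $\MPHa$. A countable union of null sets is null, so Theorem \ref{thm:conv} applies for some $p$. If the vector has order $p$, then its projections have order at most $p$, and by the theorem those of smaller order form a null set.
\end{proof}

\section{Three counterexamples}\label{sec:ex}
All our examples have a Laplace transform $\hat f(\bth^\alpha)$, where $f$ may take negative values. We first record what membership in $\MPHa$, or in its closure, implies for $f$.

\subsection{Necessary conditions}
Part (iii) below is a multivariate version of the classical fact that a phase--type density has no zeros on $(0,\infty)$, see \cite{OC}.

\begin{lemma}\label{lem:nec}
Let $f$ be continuous on $(0,\infty)^n$ with $\int f=1$ and $\int(1+|\bx|)|f(\bx)|\dd\bx<\infty$. Suppose that $L(\bth)=\hat f(\bth^\alpha)$ is the Laplace transform of a random vector $\bY$.
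\begin{enumerate}[(i)]
\item If $\alpha<1$ and $\bY\in\overline{\MPHa}$, then $f\ge0$.
\item If $\alpha<1$ and $\bY\in\MPHa$, then $\hat f$ is an axial transform.
\item If $\alpha\le1$, $\bY\in\MPHa$ and $f(\bx)=0$ for some $\bx\in(0,\infty)^n$, then $f(\bx/2)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\mu_j=\int x_jf(\bx)\dd\bx$, dominated convergence gives
\begin{equation}\label{axes}
\lim_{u\downarrow0}u^{-\alpha}\big(1-L(u\bth)\big)=\sum_j\mu_j\theta_j^\alpha .
\end{equation}

(i) By \eqref{LT}, every $\MPHa$ transform equals $\E e^{-\psi_\Lambda}$ for the random measure $\Lambda=\sum_{\br_i\ne\vect0}V_i|\br_i|^\alpha\delta_{\br_i/|\br_i|}$. Thus $\E e^{-\psi_{\Lambda_N}}\to L$ pointwise for some random measures $\Lambda_N$ on $\Sigma$. We have $\psi_{\Lambda_N}(u\be)=u^\alpha\Lambda_N(\Sigma)$, and $L(u\be)\to1$ as $u\downarrow0$, so the masses $\Lambda_N(\Sigma)$ are tight. Since $\Sigma$ is compact, a subsequence of $\Lambda_N$ converges in distribution to a finite random measure $\Lambda$, and $L=\E e^{-\psi_\Lambda}$.

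By monotone convergence and \eqref{axes}, $\E\psi_\Lambda(\bth)=\sum_j\mu_j\theta_j^\alpha$. Evaluating at $\be_1,\dots,\be_n$ and $\be$ yields
\[
\E\int_\Sigma\Big(\sum_jv_j^\alpha-1\Big)\Lambda(\mathrm d\bv)=0 .
\]
The integrand is positive except at the vertices of $\Sigma$, so $\Lambda$ is almost surely carried by the vertices. Hence $\hat f(\bz)=\E\exp(-\sum_jz_j\Lambda\{\be_j\})$, and $f\ge0$ by the uniqueness of Laplace transforms.

(ii) By (i), $\mu_j\ge0$. Comparing the spectral measures of \eqref{first} and \eqref{axes} shows that each non--zero reward row is a multiple of some $\be_j$. So $\hat f(\bth^\alpha)=\phi(\bth^\alpha)$ for an axial transform $\phi$.

(iii) The function $f$ is the density of some $\vect W\in\MPH$. This follows from (ii) if $\alpha<1$, and is the assumption if $\alpha=1$. Given the sequence of visited phases, $\vect W$ has the law of $\sum_{l=1}^N\tau_l\vect w_l$. Here the $\tau_l$ are independent standard exponential variables, and the $\vect w_l$ come from a fixed finite set of non--zero vectors in $\R_+^n$. Let $c>0$ be the least norm in this set. If $B$ is a Borel set contained in $\{|\vect y|\le C\}$, then
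\begin{align*}
\Prob\Big(\sum_l\tau_l\vect w_l\in B/2\Big)
&=2^{-N}\int_{\R_+^N}1\Big\{\sum_l\xi_l\vect w_l\in B\Big\}e^{-|\vect\xi|/2}\dd\vect\xi\\
&\le e^{C/(2c)}\,\Prob\Big(\sum_l\tau_l\vect w_l\in B\Big),
\end{align*}
because $|\vect\xi|\le C/c$ where the indicator is one. The constant does not depend on the sequence of phases, so the same inequality holds for $\vect W$. Shrinking $B$ to $\bx$, with $C=|\bx|+1$, gives $2^{-n}f(\bx/2)\le e^{C/(2c)}f(\bx)$.
\end{proof}

\subsection{A density with an isolated zero}\label{sec:zero}
Let $h(\vect y)=\sum_{j=1}^n(y_j-\frac12)^2$. For $0\le\varepsilon<n/12$ define
\begin{equation}\label{feps}
f_\varepsilon(\bx)=\frac{e^{-|\bx|}\big(h(e^{-\bx})-\varepsilon\big)}{n/12-\varepsilon},\qquad\bx\in\R_+^n .
\end{equation}
The substitution $\vect y=e^{-\bx}$ shows that $\int f_\varepsilon=1$. The probability density $f_0$ vanishes only at $\bx^0=(\log2)\be$, and $f_\varepsilon(\bx^0)<0$ for $\varepsilon>0$. The next lemma shows that the stable factors absorb this negative part.

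\begin{lemma}\label{lem:pos}
Let $\alpha<1$, let $w$ be positive, continuous and integrable on $\R_+^n$, and put $f(\bx)=w(\bx)(h(e^{-\bx})-\varepsilon)$. For all sufficiently small $\varepsilon>0$ we have $\int f>0$, and $\hat f(\bth^\alpha)/\int f$ is the Laplace transform of a probability density.
\end{lemma}

\begin{proof}
The first claim is clear. Take a closed ball $B\subset(0,\infty)^n$ around $\bx^0$ that is disjoint from $B/2$. Outside $B$, the function $h(e^{-\bx})$ is bounded away from zero. So there are $c,C>0$ such that for all small $\varepsilon$ we have $f\ge0$ outside $B$, $f\ge c$ on $B/2$ and $f\ge-C\varepsilon$ on $B$. By \eqref{kanter}, the function \eqref{mix} is at least
\[
\big(2^{-n}c-2^{n/(1-\alpha)}C\varepsilon\big)\int_B\prod_j\sigma_{x_j/2}(y_j)\dd\bx,
\]
which is non--negative for small $\varepsilon$.
\end{proof}

Representations of the projections will come from Bernstein's classical expansion of positive polynomials.

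\begin{lemma}\label{lem:bern}
Let the polynomial $H$ be strictly positive on $[0,1]^n$, with integral one over this cube. Then the Laplace transform of $e^{-|\bx|}H(e^{-\bx})$ is axial.
\end{lemma}

\begin{proof}
For $N\ge j$, the coefficient of $\binom Niy^i(1-y)^{N-i}$ in the expansion of $y^j$ is $\binom ij/\binom Nj=(i/N)^j+O(1/N)$, uniformly in $i$. The coefficients of $H$ in the corresponding product basis are therefore $H(i_1/N,\dots,i_n/N)+O(1/N)$, and they are positive for large $N$. Moreover
\[
\int_0^\infty e^{-zx}e^{-(i+1)x}(1-e^{-x})^{N-i}\dd x=\frac{(N-i)!}{(z+i+1)\cdots(z+N+1)} .
\]
So our law is a finite mixture of laws with independent components, each of which is a sum of independent exponential variables. Running through these exponential phases one after another gives an axial representation.
\end{proof}

\begin{theorem}\label{thm:ex}
Let $0<\alpha\le1$ and $1\le k<n$. Assume that $\alpha$ is rational or that $k=1$.
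\begin{enumerate}[(i)]
\item The vector with Laplace transform $\hat f_0(\bth^\alpha)$ is not in $\MPHa$, but all its $k$--dimensional projections are.
\item If $\alpha<1$ and $\varepsilon>0$ is sufficiently small, then $\hat f_\varepsilon(\bth^\alpha)$ is the Laplace transform of a vector outside $\overline{\MPHa}$, all of whose $k$--dimensional projections are in $\MPHa$.
\end{enumerate}
\end{theorem}

\begin{proof}
The vector in (ii) exists by Lemma \ref{lem:pos}. The two non--membership claims follow from parts (iii) and (i) of Lemma \ref{lem:nec}. We treat the projections in three steps.

\emph{Step 1: a relation on each subspace.} There is $d\ge1$ such that for every $\bA\in\R_+^{n\times k}$ some non--zero form $F$ of degree $d$ satisfies
\begin{equation}\label{relation}
F\big((\bA\bs)^\alpha\big)=0,\qquad\bs\in\R_+^k .
\end{equation}
If $k=1$, take a linear form that vanishes at the vector $\bA^\alpha$. If $\alpha=a/b$, use $k<n$ to choose $D\geq1$ with $\binom{D+n-1}{n-1}>\binom{aD+k-1}{k-1}$. The linear map $F_0\mapsto F_0((\bA\bs)^a)$ takes forms of degree $D$ in $n$ variables to forms of degree $aD$ in $k$ variables. Its kernel therefore contains some $F_0\ne0$, and we put $F(\bz)=F_0(\bz^b)$ and $d=bD$.

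\emph{Step 2: each relation can fill the zero.} Let $F$ be a non--zero form of degree $d$, and let $c\,\bz^{\bka}$ be one of its non--zero terms. For $\delta>0$ put
\[
g(\bx)=\delta c\prod_{j=1}^ne^{-x_j}(1-e^{-x_j})^d\big(\tfrac12-e^{-x_j}\big)^{\kappa_j}.
\]
Let $F(\partial)$ be the differential operator with symbol $F$. Each factor of $g$ vanishes to order $d$ at zero, so integration by parts shows that $F(\partial)g$ has Laplace transform $F\hat g$. Also $F(\partial)g=\delta e^{-|\bx|}H(e^{-\bx})$ for a polynomial $H$ that does not depend on $\delta$.

Near $\bx^0$ we have $g(\bx)=C\delta c\,(\bx-\bx^0)^{\bka}+O(|\bx-\bx^0|^{d+1})$ with $C>0$. Hence
\[
F(\partial)g(\bx^0)=C\delta c^2\,\kappa_1!\cdots\kappa_n!>0 .
\]
So $H$ is positive near $\be/2$, the only zero of $h$. It follows that $h+\delta H$ has a positive minimum on $[0,1]^n$ when $\delta$ is small.

If $g$ is kept fixed, this minimum depends continuously on $F$. The unit sphere in the space of forms of degree $d$ is compact. Thus there is $\varepsilon_0\in(0,n/12)$ such that each $F$ on the sphere admits a $g$ as above with $h+\delta H>\varepsilon_0$ on $[0,1]^n$.

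\emph{Step 3: the representation.} Let $0\le\varepsilon\le\varepsilon_0$. Given $\bA$, take a normalized $F$ from Step 1 and the corresponding $g$ from Step 2, and set
\[
\tilde f=f_\varepsilon+\frac{F(\partial)g}{n/12-\varepsilon}.
\]
Its transform is $\phi=\hat f_\varepsilon+F\hat g/(n/12-\varepsilon)$, and $\phi(\vect0)=1$ because $F(\vect0)=0$. By Lemma \ref{lem:bern}, $\phi$ is axial. By \eqref{relation}, the transform of the projection is $\hat f_\varepsilon((\bA\bs)^\alpha)=\phi((\bA\bs)^\alpha)$, which has the form \eqref{subst}.
\end{proof}

Corollary \ref{cor:irr} and Theorem \ref{thm:ex} together give Table \ref{tab}.

\begin{corollary}
Let $0<\alpha\le1$ and $1\le k<n$. The $n$--dimensional class $\MPHa$ consists of exactly those laws on $\R_+^n$ whose $k$--dimensional projections are all in $\MPHa$ if and only if $k\ge2$ and $\alpha$ is irrational.
\end{corollary}

\begin{remark}\rm
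A single family displays the dichotomy. Let $n\ge3$ and let $\vect W$ have density $f_0$. By Lemma \ref{lem:nec}, the vector $(W_j^{1/\alpha}S_\alpha^j)_{j\le n}$ is not in $\MPHa$ for any $\alpha$. Its bivariate projections are all in $\MPHa$ precisely when $\alpha$ is rational.
\end{remark}

\subsection{A feed--forward example with few phases}
The preceding argument gives no explicit bound on the orders of the projections. We now construct an example that matches (H2) up to a constant factor when $a=1$.

\begin{definition}
Let $p_k(\alpha)$ be the least $p$ for which some random vector, of any dimension, is not in $\MPHa$ although all its $k$--dimensional projections are in $\MPHa$ and have order at most $p$.
\end{definition}

Let $\alpha=a/b<1$ and $k\ge2$, and put $n=\binom{a+k-1}{a}+1$ and $\varepsilon=4^{-b}$. We use the variables $u_j=1/(1+z_j)$ and write $U=\prod_lu_l^b$. Define
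\begin{align*}
\Psi(\bu)&=\sum_{i\ne j}(1+u_i)^bu_j^{2b}\prod_{l\ne i,j}u_l^b+U\sum_j\big((1+u_j)^b-1\big)-\varepsilon U,\\
\Phi(\bu)&=u_1\cdots u_n\,\Psi(\bu)/\Psi(\be),
\end{align*}
where the first sum runs over ordered pairs.

The monomial $u_1\cdots u_n\bu^{\bka}$ is the transform of $e^{-|\bx|}\prod_lx_l^{\kappa_l}/\kappa_l!$. So $\Phi=\hat f$ for a continuous function $f$ with $\int f=1$. The only negative term of $\Psi$ is $-\varepsilon U$. Among the positive terms are $U(u_1/u_2)^b$ and $U(u_2/u_1)^b$. The sum of their densities, divided by the density belonging to $U$, equals
\[
\binom{2b}{b}^{-1}\big((x_1/x_2)^b+(x_2/x_1)^b\big)>\varepsilon .
\]
Hence $f$ is a probability density. Let $\bY$ have Laplace transform $\hat f(\bth^\alpha)$.

\emph{The vector $\bY$ is not in $\MPHa$.} Otherwise $\hat f$ would be axial, by Lemma \ref{lem:nec}(ii). Given the sequence of phases of an axial representation, the components are independent sums of exponential variables, with rates from a finite set. If $\lambda$ exceeds all these rates, each of the variables is a geometric sum of exponential variables of rate $\lambda$. For some probability weights $\omega_{\bka}$ we would thus have
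\[
\Phi(\bu)=\sum_{\bka}\omega_{\bka}\prod_j\Big(\frac{\lambda}{\lambda+z_j}\Big)^{\kappa_j}
=\sum_{\bka}\omega_{\bka}\prod_j\Big(\frac{\lambda u_j}{1+(\lambda-1)u_j}\Big)^{\kappa_j}.
\]
Let $N$ be the least $|\bka|$ with $\omega_{\bka}>0$. Then $t^{-N}\Phi(t\bu)\to\lambda^N\sum_{|\bka|=N}\omega_{\bka}\bu^{\bka}$ as $t\downarrow0$. So the homogeneous part of $\Phi$ of lowest degree would have non--negative coefficients. But the lowest part of $\Psi$ is $\sum_{i\ne j}U(u_j/u_i)^b-\varepsilon U$, in which $U$ has a negative coefficient.

\emph{On each subspace the negative coefficient can be removed.} Fix $\bA\in\R_+^{n\times k}$. The forms of degree $a$ in $k$ variables have dimension $n-1$, so there is a non--trivial relation $\sum_ic_i(\bA\bs)_i^a=0$. Normalize it so that $c_q=1=\max_i|c_i|$ for some $q$. Since $z_iu_i=1-u_i$, we have
\[
D:=Uu_q^b\sum_ic_iz_i^b=(1-u_q)^bU+u_q^{2b}\sum_{i\ne q}c_i(1-u_i)^b\prod_{l\ne i,q}u_l^b .
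\]
This polynomial in $\bu$ vanishes when $\bz=(\bA\bs)^\alpha$, and in particular at $\bu=\be$. We have $\Psi+\varepsilon D=\Psi_1+\Psi_2+\Psi_3$, where
\begin{align*}
\Psi_1&=\sum_{j\ne q}\sum_{i\ne j}(1+u_i)^bu_j^{2b}\prod_{l\ne i,j}u_l^b,\\
\Psi_2&=u_q^{2b}\sum_{i\ne q}\big[(1+u_i)^b+\varepsilon c_i(1-u_i)^b\big]\prod_{l\ne i,q}u_l^b,\\
\Psi_3&=U\sum_j\big[(1+u_j)^b-1+\varepsilon1\{j=q\}\big((1-u_j)^b-1\big)\big].
\end{align*}
Every square bracket has non--negative coefficients.

\emph{The resulting representation is small.} The polynomial $\Psi_1$ is the coefficient of $\xi\eta$ in
\[
\prod_{l=1}^n\big(u_l^b+\xi(1+u_l)^b+\eta\,1\{l\ne q\}u_l^{2b}\big).
\]
Modulo $\xi^2$ and $\eta^2$, multiplication by the $l$th factor acts on the basis $1,\xi,\eta,\xi\eta$ through a $4\times4$ matrix that depends only on $u_l$. The sums $\Psi_2$ and $\Psi_3$ have one summation index each, so for them one marker $\xi$ and $2\times2$ matrices suffice. Arranging the three products in blocks, and multiplying the $l$th matrix by $u_l$, gives
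\begin{equation}\label{matprod}
u_1\cdots u_n(\Psi+\varepsilon D)=\mat M_1(u_1)\mat M_2(u_2)\cdots\mat M_n(u_n).
\end{equation}
Here $\mat M_1$ is a row, $\mat M_n$ is a column, and each $\mat M_l$ has at most eight rows. The entries are polynomials of degree at most $2b+1$, with non--negative coefficients and no constant term.

Form an acyclic graph with a sink and with vertices $(l,\rho,t)$, where $\rho$ is a row index of $\mat M_l$ and $1\le t\le2b+1$. For $t\le2b$, join $(l,\rho,t)$ to $(l,\rho,t+1)$ with weight one. Join $(l,\rho,t)$ to $(l+1,\rho',1)$, or to the sink if $l=n$, with weight equal to the coefficient of $u_l^t$ in the $(\rho,\rho')$ entry of $\mat M_l$. Let each vertex of level $l$ contribute a factor $u_l$. Then \eqref{matprod} is the weighted sum over all paths from $(1,1,1)$ to the sink.

Let $Z(x)$ be the total weight of the paths from $x$ to the sink at $\bu=\be$, and delete the vertices with $Z(x)=0$. Give an edge from $x$ to $y$ of weight $\omega$ the transition probability $\omega Z(y)/Z(x)$. Start in $(1,1,1)$, use holding rates one, and give level $l$ the reward row $\be_l$. Each path then has probability proportional to its weight. Therefore
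\[
\phi(\bz)=u_1\cdots u_n(\Psi+\varepsilon D)/\Psi(\be)
\]
is an axial transform with at most $8n(2b+1)$ phases. It agrees with $\hat f$ at $\bz=(\bA\bs)^\alpha$, so by \eqref{subst} the projection $\bA^\top\bY$ is in $\MPHa$ with order at most $8n(2b+1)$. We can now state the bounds.

\begin{theorem}\label{thm:phases}
Let $\alpha=a/b\in(0,1)$ be in lowest terms and let $k\ge2$. Then
\[
\max\Big\{\frac{kb}2,\ \frac b6\log_2a\Big\}\le p_k(\alpha)\le30\,b\binom{a+k-1}{a}.
\]
In particular $kb/2\le p_k(1/b)\le30kb$, and the latter upper bound holds for an example of dimension $k+1$.
\end{theorem}

\begin{proof}
The upper bound follows from the construction above, since $n\le\frac32\binom{a+k-1}{a}$ and $2b+1\le\frac52b$. A vector of dimension at most $k$ is a projection of one of its $k$--dimensional projections, so every counterexample has dimension greater than $k$. The lower bounds now follow from Theorem \ref{thm:conv} under (H2) and (H3).
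\end{proof}

\subsection{An example for weak limits}
Corollary \ref{cor:irr} depends on the number of phases being finite. For weak limits, a fractional derivative can take over the role of $F(\partial)$.

\begin{theorem}
For every $0<\alpha<1$ and $n\ge2$ there is a random vector in $\R_+^n$ outside $\overline{\MPHa}$, all of whose $(n-1)$--dimensional projections are in $\overline{\MPHa}$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:ex} we may assume that $\beta=1/\alpha>1$ is irrational. Put $w(\bx)=\prod_j(1+x_j)^{-1-\beta}$ and $f(\bx)=w(\bx)(h(e^{-\bx})-\varepsilon)$. For small $\varepsilon>0$, Lemmas \ref{lem:pos} and \ref{lem:nec}(i) show that $\hat f(\bth^\alpha)/\int f$ is the transform of a vector $\bY\notin\overline{\MPHa}$.

For a smooth function $\chi$ with compact support in $(0,\infty)$, consider the Caputo derivative
\[
D^\beta\chi(x)=\frac1{\Gamma(N-\beta)}\int_0^x(x-t)^{N-\beta-1}\chi^{(N)}(t)\dd t,\qquad N=\lceil\beta\rceil .
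\]
It is continuous and has Laplace transform $z^\beta\hat\chi(z)$. To the right of the support of $\chi$, integration by parts turns it into $\Gamma(-\beta)^{-1}\int(x-t)^{-1-\beta}\chi(t)\dd t$. In particular it is $O((1+x)^{-1-\beta})$. Choose two such functions: $\chi_0$ with $\chi_0(\log2)=1$, and $\chi_1$ supported in $(0,\log2)$ with $D^\beta\chi_1(\log2)=1$.

Given a unit vector $\vect c$, pick $i$ with $c_i\ne0$ and set
\[
g(\bx)=\delta c_i\,\chi_1(x_i)\prod_{j\ne i}\chi_0(x_j),\qquad G=\sum_jc_jD^\beta_{x_j}g .
\]
Then $G/w$ is continuous and uniformly $O(\delta)$, and $G(\bx^0)=\delta c_i^2$. For small $\delta>0$ the function $h(e^{-\bx})+G/w$ therefore has a positive infimum. With $g$ fixed, this infimum is continuous in $\vect c$. By compactness, if $\varepsilon$ is small enough, then every unit vector $\vect c$ admits a $g$ with $f+G\ge0$.

Given $\bA\in\R_+^{n\times(n-1)}$, choose $\vect c$ with $\bA^\top\vect c=\vect0$. Then $\hat G(\bz)=\hat g(\bz)\sum_jc_jz_j^\beta$ vanishes at $\bz=(\bA\bs)^\alpha$ for all $\bs\in\R_+^{n-1}$, and in particular $\int G=0$. So $\bA^\top\bY$ has transform $\varphi((\bA\bs)^\alpha)$, where $\varphi$ is the transform of the probability density $(f+G)/\int f$. By the substitution $\vect y=e^{-\bx}$ and the Weierstrass theorem, the densities in Lemma \ref{lem:bern} are $L^1$--dense among all probability densities on $\R_+^n$. Hence $\varphi$ is a pointwise limit of axial transforms, and $\bA^\top\bY\in\overline{\MPHa}$ by \eqref{subst}.
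\end{proof}

\section{Conclusion}\label{sec:concl}
We have determined how far the projection property of \cite{ABB} can be reversed. Lower--dimensional projections characterize $\MPHa$ exactly when they are at least bivariate and the index is irrational. For rational $\alpha<1$ and projections of dimension at least two, the characterization survives up to a number of phases that is linear in the denominator, when the numerator and the dimension of the projections are fixed. We have not determined how this number grows with the numerator. For bivariate projections, Theorem \ref{thm:phases} places $p_2(a/b)/b$ between $\max\{1,\frac16\log_2a\}$ and $30(a+1)$, and it would be interesting to know its true order of growth.

\end{document}
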